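# A Short Proof of Convergence for Distributed Adam with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Glasgow proved a high-probability convergence rate for *Local* Adam with gradient clipping on weakly convex problems. In suitable regimes this rate improves on that of *Minibatch* Adam. We give a short, self-contained proof of their theorem, with the same rate and the same range of momentum parameters. One change of variables turns the algorithm into *Local* SGD with a small additive error and a preconditioner that is fixed during each round. The argument then needs no Moreau envelope, no comparison between the denominators of different workers, and no Lyapunov function for the momentum. The same lemmas recover their guarantees for *Local* SGD with momentum.

## 1 Introduction

When a model is trained on many machines, exchanging parameters can cost more than computing gradients. We consider $M$ workers that jointly solve

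$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)],$$

each drawing independent samples from $\mathcal D$. A *local* method lets every worker take $K$ steps of its own in each of $R$ communication rounds (McMahan et al., 2017). The *minibatch* method with the same budget spends all $MK$ gradients of a round on one step.

Cheng and Glasgow (2025), cited below as [CG], showed that local steps can improve the guarantee for Adam (Kingma and Ba, 2015). Their theorem allows heavy-tailed noise and needs smoothness only on a region around a sublevel set. Its proof is long, because momentum and worker-dependent denominators are tracked through both the bound on the workers' disagreement and a descent argument for a Moreau envelope.

We remove momentum and adaptivity once, at the start.

- Theorem 2 is the main theorem of [CG], on *Local* Adam (their Theorem 3, stated in full as their Theorem D.3). We prove it by a reduction lemma, a contraction lemma and the ordinary descent inequality for $f$.
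- Theorem 1 recovers their convex and strongly convex results for *Local* SGD with momentum (SGDM). Only the descent step changes.

The main device is to **shift every worker's iterate by its momentum, using the preconditioner from the last communication**. This shift commutes with averaging and collects all effects of adaptivity in one error term. Under the hypotheses of [CG], that term can be treated like the bias of clipping. The only external result we use beyond elementary calculus and probability is Ville's maximal inequality.

### 1.1 Organization

Section 2 credits the ideas we use. Sections 3 and 4 give the setting and the theorems, and Section 5 outlines the argument. Complete proofs are in Appendices A–C.

### 1.2 Notation

Products, quotients, powers, absolute values and $\preceq$ act on vectors coordinate by coordinate. We write $\|x\|_A^2=x^\top Ax$. Both $\mathbb E_mX^m$ and $\bar X$ denote the average over workers. The closed $a$-neighborhood of a point or set is $\mathbf B_a(\cdot)$, and $\mathrm{clip}(\cdot,\rho)$ projects each coordinate onto $[-\rho,\rho]$.

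Unless we say otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on the moment exponent $\alpha$ and on the constants implicit in the hypotheses. The same holds for the large constants $C_0$ and $C$. The notation $\tilde O(\cdot)$ also hides logarithms.

## 2 Related Work

**Local SGD.** Analyzing the average iterate as a perturbed SGD sequence is the method of Stich (2019). Khaled et al. (2020) and Woodworth et al. (2020) use convexity to keep the workers' disagreement of order $\sqrt K$, and the latter deduce an advantage over minibatching. Our contraction and descent steps follow this pattern. The shift that removes heavy-ball momentum appears in Ghadimi et al. (2015), and in Yu et al. (2019) for local updates.

**Adaptive methods with local updates.** The closest work is [CG]. We take from it the algorithm, the statements, the choice of step size and clipping level, and the division into contraction and descent. Two further ideas are theirs: the denominator moves little within a round, and contraction should be proved for a momentum-corrected sequence in that round's norm. Their corrected sequence contains each worker's own preconditioner, whereas ours contains only the common one.

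Iacob et al. (2026) use the technique of [CG] to allow unequal synchronization periods. Liu et al. (2026) prove in-expectation rates for decentralized local Adam with bounded stochastic gradients, and control the momentum offset by the gradient bound, as we do by the clipping level. Their disagreement bound is of order $K$. We know of no earlier simplification of the proof in [CG].

Replacing an adaptive preconditioner by a predictable one is common in centralized analyses (Défossez et al., 2022; Sahu et al., 2026). Karimireddy et al. (2020) freeze the optimizer state during local steps in the algorithm itself. We freeze it only in the analysis.

**High-probability bounds.** The clipping estimates, and the use of induction to confine the iterates, follow Gorbunov et al. (2020) and Sadiev et al. (2023). Time-uniform supermartingale bounds were applied to clipped methods by Nguyen et al. (2023), and stopping arguments to Adam by Li et al. (2023).

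## 3 Problem Setup

*Local* Adam has parameters $\eta,\rho,\lambda>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. It starts from $x_{0,0}^m=x_0$, $u_{0,-1}^m=0$ and $v_{0,-1}^m=v_0=0$. In round $r=0,\dots,R-1$, worker $m$ computes, for $k=0,\dots,K-1$,

$$
\begin{aligned}
g_{r,k}^m&=\mathrm{clip}\big(\nabla F(x_{r,k}^m;\xi_{r,k}^m),\rho\big),&
u_{r,k}^m&=\beta_1u_{r,k-1}^m+(1-\beta_1)g_{r,k}^m,\\
v_{r,k}^m&=\beta_2v_{r,k-1}^m+(1-\beta_2)(g_{r,k}^m)^2,&
x_{r,k+1}^m&=x_{r,k}^m-\eta\,u_{r,k}^m\big/\sqrt{v_{r,k}^m+\lambda^2}.
\end{aligned}
$$

The round ends by averaging:

$$x_{r+1,0}^m=\bar x_{r,K},\qquad u_{r+1,-1}^m=\bar u_{r,K-1},\qquad v_{r+1,-1}^m=v_{r+1}:=\bar v_{r,K-1}.$$

*Local* SGDM is the case $\beta_2=\lambda=1$.

Let $T=KR$. For $0\le k<K$ we abbreviate the index $(r,k)$ to $t=rK+k$. In a sum over $t$, the letter $r$ means the round of step $t$. As in [CG], the results are stated in terms of

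$$H_r=\mathrm{diag}\big(\sqrt{v_r+\lambda^2}\big),\qquad \bar z_0=x_0,\qquad \bar z_t=\frac{\bar x_t-\beta_1\bar x_{t-1}}{1-\beta_1}.$$

### 3.1 Assumptions

Each theorem specifies a closed set $\Omega\subset\mathbb R^d$.

**Assumption 1 (Lower-boundedness).** The function $f$ is twice continuously differentiable and attains its minimum $f_*$ at a point $x_*$.

**Assumption 2 (Smoothness).** For $x,y\in\Omega$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ and $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$.

**Assumption 3 (Bounded $\alpha$-moment noise).** For $x\in\Omega$, the stochastic gradient is unbiased and $\mathbb E|\nabla F(x;\xi)-\nabla f(x)|^\alpha\preceq\boldsymbol\sigma^\alpha$. Here $\alpha\ge4$, and $\boldsymbol\sigma\succeq0$ is nonzero.

**Assumption 4 (Weak convexity).** For some $\tau\ge0$, we have $\nabla^2f\succeq-\tau I$ on $\Omega$.

Let $G$ and $G_\infty$ be the suprema of $\|\nabla f\|$ and $\|\nabla f\|_\infty$ over $\Omega$. For the sets used below, Assumption 2 makes them finite. Fix $\delta\in(0,1)$ and put

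$$\sigma=\|\boldsymbol\sigma\|,\qquad\sigma_\infty=\|\boldsymbol\sigma\|_\infty,\qquad\hat\sigma=\|\boldsymbol\sigma\|_{2\alpha}\,d^{\frac12-\frac1{2\alpha}},\qquad\ell=\log\frac{8M^2T}{\delta}.$$

The power mean inequality gives $\sigma\le\hat\sigma\le\sqrt d\,\sigma_\infty$.

## 4 Main Results

Both theorems are due to [CG], and both assume

$$1-\beta_1\gtrsim1,\qquad K\gtrsim\ell\,(\hat\sigma/\sigma)^{\frac{2\alpha}{\alpha-2}}.\tag{4.1}$$

The main text of [CG] takes $\hat\sigma=O(\sigma)$, in which case the second condition is $K\gtrsim\ell$.

### 4.1 Local SGDM

Let $D_0=\|x_0-x_*\|$.

**Theorem 1.** *Let Assumptions 1–3 hold on $\Omega=\mathbf B_{\sqrt3D_0}(x_*)$, let $f$ be $\mu$-strongly convex there with $\mu\ge0$, and assume (4.1). For $0<\varepsilon\le LD_0^2$, put*

$$(N,D_\mu)=\begin{cases}\big(\mu^{-1}\log(1+\mu D_0^2/\varepsilon),\ \sqrt{\varepsilon/\mu}\big),&\mu>0,\\ \big(D_0^2/\varepsilon,\ D_0\big),&\mu=0.\end{cases}$$

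*Suppose that $Q'_\varepsilon:=(\hat\sigma^\alpha D_\mu/\varepsilon)^{1/(\alpha-1)}\gtrsim\sqrt d\,G_\infty$ and*

$$T\ge CN\Big[L+\frac{\sigma^2\ell}{M\varepsilon}+\sqrt{\frac L\varepsilon}\Big(\sigma\sqrt{K\ell}+Q'_\varepsilon\ell\Big)\Big].$$

*Then, for Local SGDM with suitable $\eta$ and $\rho$, a fixed weighted average $\hat x$ of the $\bar z_t$ satisfies $f(\hat x)-f_*\le\varepsilon$ with probability at least $1-\delta$.*

These are the iteration bounds in Theorems C.4 and C.5 of [CG], the complete versions of their Theorems 1 and 2.

### 4.2 Local Adam

Let $\Delta=f(x_0)-f_*$, $R_0=\sqrt{\Delta/(80L)}$, and

$$B=\frac{2K(G_\infty^2+\sigma_\infty^2)+\rho^2(\ell+\log d)}{\lambda^2}.$$

**Theorem 2 (Main theorem).** *Let Assumptions 1–4 hold on $\Omega=\mathbf B_{R_0}(\{f-f_*\le4\Delta\})$, and assume (4.1). Let $0<\varepsilon\le L\Delta$ satisfy*

$$\varepsilon\ge C\Bigg[\frac{\tau\Delta}R+\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{MT}}+\frac{\sigma^2\ell}{MT}+\frac{(L\Delta\sigma)^{\frac23}\ell^{\frac13}}{K^{\frac13}R^{\frac23}}+\Big(\frac{L\Delta\hat\sigma^{\frac\alpha{\alpha-1}}\ell}{T}\Big)^{\frac{2(\alpha-1)}{3\alpha-2}}\Bigg]\tag{4.2}$$

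*and*

$$Q_\varepsilon:=\big(\hat\sigma^\alpha/\sqrt\varepsilon\big)^{\frac1{\alpha-1}}\gtrsim\sqrt d\,(G_\infty+\sigma_\infty).\tag{4.3}$$

*Run Local Adam with $\eta=48\lambda\Delta/(\varepsilon T)$, with $\rho\sqrt d=\max\{C_0Q_\varepsilon,\,2\hat\sigma(K/\ell)^{1/\alpha}\}$, and with any $\beta_2$ such that*

$$(1-\beta_2)\,B\,(G+\hat\sigma)\le C^{-1}\min\big\{\sqrt\varepsilon,\ \sigma/\sqrt K\big\}.\tag{4.4}$$

*Then, with probability at least $1-\delta$,*

$$\frac\lambda T\sum_{t<T}\|\nabla f(\bar z_t)\|_{H_r^{-1}}^2\le\varepsilon\qquad\text{and}\qquad\frac1T\sum_{t<T}\|\nabla f(\bar z_t)\|^2\le\sqrt2\Big(1+\frac{G_\infty+\sigma_\infty}\lambda\Big)\varepsilon.\tag{4.5}$$

*Condition (4.4) holds when $1-\beta_2=\tilde O(K^{-3/2}R^{-1/2})$. As in [CG], the factor hidden in this last expression is suitably small and depends on the problem and on $\lambda$.*

The restriction $\varepsilon\le L\Delta$ loses nothing: a small enough $\eta$ keeps every $\bar z_t$ in $\mathbf B_{R_0}(x_0)$, where $\|\nabla f\|^2\le3L\Delta$. Also, $\min\{\sigma^2\ell/(MT),L\Delta\}\le\sqrt{L\Delta\sigma^2\ell/(MT)}$. So for $\hat\sigma=O(\sigma)$ we obtain the rate in Theorem 3 of [CG]:

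$$\frac\lambda T\sum_{t<T}\|\nabla f(\bar z_t)\|_{H_r^{-1}}^2=\tilde O\Bigg(\frac{\tau\Delta}R+\frac{L\Delta}{KR}+\sqrt{\frac{L\Delta\sigma^2}{MKR}}+\frac{(L\Delta\sigma)^{\frac23}}{K^{\frac13}R^{\frac23}}+\Big(\frac{L\Delta\sigma^{\frac\alpha{\alpha-1}}}{KR}\Big)^{\frac{2(\alpha-1)}{3\alpha-2}}\Bigg).$$

Condition (4.3) says that $\varepsilon$ is below a threshold independent of $M$, $K$ and $R$. It is a hypothesis of the complete statement in [CG], and Appendix B.5 shows that it cannot simply be deleted.

We do not need their further conditions $2\tau\le L$ and $\varepsilon\lesssim\sigma_\infty^2/G_\infty$. Nor do we need global weak convexity, or any assumption on the rest of the convex hull of $\Omega$. The proof also gives (4.5) for each worker's iterates $x_t^m$.

## 5 Proof Sketch

Put $h=\eta/\lambda$ and $\kappa=1/(1-\beta_1)$. Let $P_r=\lambda H_r^{-1}$ be the common preconditioner of round $r$, and let $P_{r,k}^m$ be the one that worker $m$ actually uses.

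### 5.1 Reduction to Local SGD

Within round $r$, set $w_k^m=x_k^m-h\beta_1\kappa P_ru_{k-1}^m$. The update becomes

$$w_{k+1}^m=w_k^m-hP_rg_k^m-h(P_{r,k}^m-P_r)u_k^m.$$

This is a preconditioned SGD step plus an error. The error has relative size $(1-\beta_2)B$, and so does the switch from $P_r$ to $P_{r+1}$. We bound these errors in norm and use no cancellation between workers. This replaces the comparison of workers' denominators in Lemma D.9 of [CG], and the cross terms it controls in their Lemma D.10.

### 5.2 Contraction

We expand the squared distance between two workers in the norm of $P_r^{-1}$. Weak convexity gives a negative multiple of the squared gradient difference, which absorbs every other occurrence of that difference. What remains is one round's accumulated noise. The workers therefore stay within $O\big(h(\sigma\sqrt{K\ell}+\rho\sqrt d\,\ell)\big)$ of each other.

### 5.3 Descent

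We apply smoothness to $f(\bar w_t)$. Since $f$ does not depend on the preconditioner, the inequalities telescope across rounds, and the Moreau envelope (Lemmas D.4, D.6 and D.11 of [CG]) is not needed.

Clipping gives $\|w_t^m-x_t^m\|\le\kappa h\rho\sqrt d$. This is within the order of the contraction radius, so the lag caused by momentum costs nothing more. This one inequality replaces the Lyapunov function in their Lemma D.12.

Our concentration bounds hold uniformly in time, so both inductions are deterministic.

## 6 Conclusion

For the values of $\beta_2$ allowed in [CG], *Local* Adam is preconditioned *Local* SGD up to an error that the analysis of clipping already tolerates. This gives their theorem by the standard arguments for *Local* SGD. The reduction needs $\beta_2$ close to one, and a guarantee for constant $\beta_2$ would require another idea.

## A Technical Lemmas

These four facts are known, and we include their proofs. The first is a form of the inequality of Freedman (1975), as in Beygelzimer et al. (2011). The second is the usual clipping estimate, and the third is Lemma D.5 of [CG].

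**Lemma A.1.** *Let $X_t$ be $\mathcal F_{t+1}$-measurable with $|X_t|\le a$, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and let $l>0$. Each of the following holds with probability at least $1-e^{-l}$, simultaneously for all $n$.*

1. *$\sum_{t<n}X_t\le\sum_{t<n}\big(\mathbb E_tX_t+\mathbb E_t[X_t^2]/a\big)+al$.*
2. *If $X_t\ge0$, then $\sum_{t<n}X_t\le2\sum_{t<n}\mathbb E_tX_t+al$.*
3. *If $\mathbb E_tX_t=0$ and $\sum_t\mathbb E_t[X_t^2]\le V$ almost surely, then $\sum_{t<n}X_t\le2\sqrt{Vl}+al$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$Z_n=\exp\sum_{t<n}\Big(\frac{X_t-\mathbb E_tX_t}a-\frac{\mathbb E_t[X_t^2]}{a^2}\Big)$$

is a nonnegative supermartingale with $Z_0=1$. Every such process satisfies $\mathbb P(\sup_nZ_n\ge e^l)\le e^{-l}$ (Ville, 1939). This proves (1). For (2), use $X_t^2\le aX_t$. For (3), apply (1) with $a+\sqrt{V/l}$ in place of $a$. ∎

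**Lemma A.2.** *Let $X$ be a real random variable with mean $x$, where $|x|\le\rho/2$ and $\mathbb E|X-x|^\alpha\le s^\alpha$. Then $Y=\mathrm{clip}(X,\rho)$ satisfies*

$$|\mathbb EY-x|\le(2/\rho)^{\alpha-1}s^\alpha,\qquad\mathrm{Var}\,Y\le s^2,\qquad\mathbb EY^2\le x^2+s^2.$$

*Proof.* We have $|Y-X|\le|X-x|\,\mathbf 1\{|X-x|>\rho/2\}\le(2/\rho)^{\alpha-1}|X-x|^\alpha$. The other two bounds follow from $|Y-x|\le|X-x|$ and $|Y|\le|X|$. ∎

**Lemma A.3.** *Under Assumptions 1, 2 and 4, if $x$ and $y$ lie in a ball contained in $\Omega$, then*

$$\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2-2\tau\|x-y\|^2.$$

*Proof.* Write $\nabla f(x)-\nabla f(y)=A(x-y)$, where $A$ is the average Hessian on the segment. Each eigenvalue $s$ of $A$ lies in $[-\min\{\tau,L\},L]$, so $s\ge s^2/L-2\tau$. ∎

**Lemma A.4.** *If nonnegative numbers satisfy $y_k\le\beta_1y_{k-1}+(1-\beta_1)s_k$ for $k\ge0$, then*

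$$\sum_{0\le k<j}y_k\le \frac{y_{-1}}{1-\beta_1}+\sum_{0\le k<j}s_k.$$

*Proof.* Summing gives $\sum y_k\le\beta_1(y_{-1}+\sum y_k)+(1-\beta_1)\sum s_k$. Rearrange. ∎

## B Proof of Local Adam

### B.1 Overview and Main Theorem

Put $h=\eta/\lambda$, $\kappa=1/(1-\beta_1)$, and

$$Q=\rho\sqrt d,\quad b=\frac{(2\hat\sigma)^\alpha}{Q^{\alpha-1}},\quad S=\sigma\sqrt{K\ell}+Q\ell,\quad\theta=(1-\beta_2)B,\quad\Gamma^2=G^2+\sigma^2+\frac{Q^2\ell}T.$$

Here $Q$ bounds a clipped gradient, $\Gamma$ its typical size, and $b$ its bias. The quantity $S$ measures the noise accumulated in a round, and $\theta$ the relative change of the preconditioner in a round.

Let $c>0$ be a sufficiently small constant. In Sections B.2–B.4, implied constants depend only on $\kappa$, and in particular not on $c$.

**Theorem B.1.** *Let Assumptions 1–4 hold on the set $\Omega$ of Theorem 2. Let $0<\varepsilon\le L\Delta$ and $h=48\Delta/(\varepsilon T)$. Suppose that*

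$$\rho\ge2G_\infty,\qquad hL\le c,\qquad hK\tau\le c,\qquad b\le S/K,\qquad\theta\Gamma\le\sigma/\sqrt K,\tag{B.1}$$

$$hLS+b+\theta\Gamma\le c\sqrt\varepsilon,\qquad h\sigma^2/M\le c\min\{\varepsilon/L,\ \Delta/\ell\}.\tag{B.2}$$

*Then (4.5) holds with probability at least $1-\delta$.*

We prove this in Sections B.2–B.4. Theorem 2 follows by substitution.

*Proof of Theorem 2.* We fix $c$, then $C_0$, then $C$. We have $Q=\max\{C_0Q_\varepsilon,Q_K\}$ with $Q_K=2\hat\sigma(K/\ell)^{1/\alpha}$.

*Clipping level.* From $Q\ge Q_K$ we get $b\le Q\ell/K\le S/K$. For large $C_0$, the bound $Q\ge C_0Q_\varepsilon$ gives $b\le c\sqrt\varepsilon/3$ and, by (4.3), $\rho\ge2G_\infty$. By (4.1) we have $Q_K\ell\lesssim\sigma\sqrt{K\ell}$, so $S\lesssim\sigma\sqrt{K\ell}+Q_\varepsilon\ell$.

*Step size.* The six terms of (4.2), in order, show that each of

$$hK\tau,\qquad hL,\qquad\frac{hL\sigma^2}{M\varepsilon},\qquad\frac{h\sigma^2\ell}{M\Delta},\qquad\frac{hL\sigma\sqrt{K\ell}}{\sqrt\varepsilon},\qquad\frac{hLQ_\varepsilon\ell}{\sqrt\varepsilon}$$

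is at most $48/C$. This gives all the conditions on $h$.

*Second moment.* The last of these bounds gives $Q_\varepsilon\ell/T\le\varepsilon^{3/2}/(L\Delta)\le\sqrt\varepsilon$. By (4.3),

$$G+\hat\sigma\lesssim Q_\varepsilon,\qquad Q_\varepsilon\sqrt\varepsilon=\hat\sigma^\alpha/Q_\varepsilon^{\alpha-2}\lesssim\hat\sigma^2.\tag{B.3}$$

Hence $Q_\varepsilon^2\ell/T\lesssim\hat\sigma^2$. Since also $Q_K^2\ell\lesssim\sigma^2K$, we get $\Gamma\lesssim G+\hat\sigma$. So (4.4) gives the conditions on $\theta\Gamma$, and Theorem B.1 applies.

*The range of $\beta_2$.* In this paragraph we ignore logarithms and all factors independent of $M$, $K$ and $R$. Then $B\lesssim K+Q_\varepsilon^2$. The last term of (4.2) gives $\varepsilon^{-1/2}\lesssim T^{\frac{\alpha-1}{3\alpha-2}}$ and $Q_\varepsilon^2\lesssim T^{\frac2{3\alpha-2}}$. Because $\alpha\ge4$, these two exponents sum to at most $1/2$. Therefore

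$$B\big(\varepsilon^{-1/2}+\sqrt K\big)\lesssim K\sqrt T=K^{3/2}R^{1/2},$$

which proves the final claim. ∎

### B.2 Preliminaries

This section and the next use only (B.1) and Assumptions 1–4. They do not use the shape of $\Omega$.

We may assume that the gradient oracle returns $0$ outside $\Omega$. Indeed, on the event constructed below this modified run never queries a point outside $\Omega$, so it agrees there with the true run on the same samples.

Let $\mathbb E_t$ condition on all samples drawn before step $t$. Define the noise and the bias by

$$\zeta_t^m=g_t^m-\mathbb E_tg_t^m,\qquad b_t^m=\big(\mathbb E_tg_t^m-\nabla f(x_t^m)\big)\mathbf 1\{x_t^m\in\Omega\}.$$

Clipping gives $\|g_t^m\|,\|u_t^m\|\le Q$ and $\|\zeta_t^m\|\le2Q$. Lemma A.2 and the conditional independence of the workers give

$$\|b_t^m\|\le b,\qquad\mathbb E_t\|\zeta_t^m\|^2\le\sigma^2,\qquad\mathbb E_t\|\bar\zeta_t\|^2\le\sigma^2/M,$$

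$$\mathbb E_t\|g_t^m\|^2\le G^2+\sigma^2,\qquad\mathbb E_t\big([g_t^m]_i^2\big)\le G_\infty^2+\sigma_\infty^2.$$

Let $\mathcal E$ be the event that, for all rounds $r$, workers $m$ and coordinates $i$,

$$
\begin{aligned}
\sum_{k<K}[g_{r,k}^m]_i^2&\le\lambda^2B,&\qquad\sum_{k<K}\|\zeta_{r,k}^m\|^2&\le4S^2,\\
\sum_{k<K}\|g_{r,k}^m\|^2&\le2K\Gamma^2+Q^2\ell,&\sum_{t<T}\mathbb E_m\|g_t^m\|^2&\le2T\Gamma^2.
\end{aligned}
$$

Each inequality follows from Lemma A.1(2), with $l=\ell+\log d$ for the first and $l=\ell$ for the others. Thus $\mathbb P(\mathcal E^c)\le4MRe^{-\ell}\le\delta/2$.

Let $P_r=\lambda H_r^{-1}$ and $P_{r,k}^m=\lambda\,\mathrm{diag}(v_{r,k}^m+\lambda^2)^{-1/2}$. Both are diagonal with entries in $(0,1]$. Define

$$w_{r,k}^m=x_{r,k}^m-h\beta_1\kappa P_ru_{r,k-1}^m\qquad(0\le k<K),$$

and define $w_{r,K}^m$ by the same formula with $P_{r+1}$ in place of $P_r$. Since the matrix is common to all workers,

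$$w_{0,0}^m=x_0,\qquad w_{r+1,0}^m=\bar w_{r,K},\qquad\|w_{r,k}^m-x_{r,k}^m\|\le\kappa hQ.\tag{B.4}$$

Both $w_t^m$ and $P_r$ are determined before step $t$.

**Lemma B.2 (Reduction).** *There are vectors $e_{r,k}^m$ such that, whenever $x_{r,k}^m\in\Omega$,*

$$w_{r,k+1}^m=w_{r,k}^m-hP_r\big(\nabla f(x_{r,k}^m)+\zeta_{r,k}^m+e_{r,k}^m\big).\tag{B.5}$$

*On $\mathcal E$ they satisfy*

$$\sum_{k<K}\|e_{r,k}^m\|^2\lesssim\frac{S^2}K\quad\text{for all }r,m,\qquad\sum_{t<T}\mathbb E_m\|e_t^m\|^2\lesssim T(b+\theta\Gamma)^2.\tag{B.6}$$

*Proof.* The momentum update is equivalent to $u_k+\beta_1\kappa(u_k-u_{k-1})=g_k$. Substituting this in the definition of $w$ gives (B.5) with

$$e_{r,k}^m=b_{r,k}^m+\Big[(P_r^{-1}P_{r,k}^m-I)+\mathbf 1\{k=K-1\}\,\beta_1\kappa\,(P_r^{-1}P_{r+1}-I)\Big]u_{r,k}^m.$$

On $\mathcal E$, unrolling the second moment gives $0\preceq v_{r,k}^m-\beta_2^{k+1}v_r\preceq\theta\lambda^2$. In particular $v_{r+1}\preceq\beta_2^Kv_r+\theta\lambda^2$, so $(1-\beta_2^K)v_r\preceq\theta\lambda^2$ by induction on $r$. Hence $|v-v_r|\preceq\theta\lambda^2$ for $v=v_{r,k}^m$, and by averaging for $v=v_{r+1}$. For these $v$,

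$$\Bigg|\sqrt{\frac{v_r+\lambda^2}{v+\lambda^2}}-1\Bigg|\preceq\frac{|v_r-v|}{v+\lambda^2}\preceq\theta.$$

Since $1+\beta_1\kappa=\kappa$, it follows that $\|e_t^m\|\le b+\kappa\theta\|u_t^m\|$.

By convexity, $\|u_k\|^2\le\beta_1\|u_{k-1}\|^2+(1-\beta_1)\|g_k\|^2$, and communication does not increase $\mathbb E_m\|u^m\|^2$. Applying Lemma A.4 to one round, and then to the whole run, gives

$$\sum_{k<K}\|u_{r,k}^m\|^2\lesssim K\Gamma^2+Q^2\ell,\qquad\sum_{t<T}\mathbb E_m\|u_t^m\|^2\le2T\Gamma^2.$$

The second bound in (B.6) follows at once. For the first, (B.1) gives $Kb^2\le S^2/K$ and $K\theta^2\Gamma^2\le\sigma^2\le S^2/K$. It also gives $\theta^2\le1/K$, because $\Gamma\ge\sigma$, and so $\theta^2Q^2\ell\le S^2/K$. ∎

### B.3 Proof of Contraction

Let $D=C_1hS$, where $C_1\ge3\kappa$ is a sufficiently large constant depending only on $\kappa$. Note that $3\kappa hQ\le D$.

**Lemma B.3 (Contraction).** *There is an event $\mathcal E'\subset\mathcal E$ of probability at least $1-5\delta/8$ on which the following holds for every $n\le T$. If $\mathbf B_{2D}(\bar w_t)\subset\Omega$ for all $t<n$, then $\|x_t^m-\bar w_t\|\le2D$ for all $t<n$ and all $m$.*

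*Proof.* For a given round $r$ and workers $m,m'$, we drop $r$ and let a tilde denote the difference between the two workers. The variables

$$X_k=-\langle\tilde w_k,\tilde\zeta_k\rangle\,\mathbf 1\{\|\tilde w_k\|\le D\}\qquad(0\le k<K)$$

are martingale differences, bounded by $4DQ$, with conditional variance at most $2D^2\sigma^2$. By Lemma A.1(3), all their partial sums are at most $4DS$, except with probability $e^{-\ell}$. Let $\mathcal E'$ be the part of $\mathcal E$ where this holds for every round and pair. The added failure probability is at most $M^2Re^{-\ell}\le\delta/8$.

On $\mathcal E'$ we show by induction on $t<n$ that $\|w_t^m-w_t^{m'}\|\le D$ for all pairs. By (B.4), this implies $\|x_t^m-\bar w_t\|\le2D$.

Let $t=rK+j$ with $0\le j<K$. At the start of the round, $\tilde w_0=\tilde u_{-1}=0$. Put

$$a_k=\nabla f(x_k^m)-\nabla f(x_k^{m'}),\qquad A=\sum_{k<j}\|a_k\|^2.$$

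For $k<j$, the induction hypothesis places both workers in the ball $\mathbf B_{2D}(\bar w_{r,k})\subset\Omega$. Since $\tilde w_k=\tilde x_k-h\beta_1\kappa P_r\tilde u_{k-1}$, Lemma A.3 gives

$$-\langle\tilde w_k,a_k\rangle\le32\tau D^2-\frac{\|a_k\|^2}L+\kappa h\big(\|\tilde u_{k-1}\|^2+\|a_k\|^2\big).$$

We have $\tilde g_k=a_k+\tilde\zeta_k+\tilde b_k$. So Lemma A.4, and (B.6) with Cauchy–Schwarz, give respectively

$$\sum_{k<j}\|\tilde u_{k-1}\|^2\le\sum_{k<j}\|\tilde g_k\|^2\lesssim A+S^2,\qquad\sum_{k<j}\|\tilde e_k\|\lesssim S.$$

Now expand the square using (B.5), and recall that $P_r\preceq I$:

$$
\begin{aligned}
\|\tilde w_j\|^2\le\|\tilde w_j\|_{P_r^{-1}}^2
&=\sum_{k<j}\Big(-2h\langle\tilde w_k,a_k+\tilde\zeta_k+\tilde e_k\rangle+h^2\|a_k+\tilde\zeta_k+\tilde e_k\|_{P_r}^2\Big)\\
&\le64hK\tau D^2-\frac{2h}LA+O\big(h^2A+hSD+h^2S^2\big).
\end{aligned}
$$

The implied constant does not depend on $C_1$. Since $hL\le c$, the terms in $A$ have a nonpositive sum. The rest is at most $\big(64c+O(1/C_1)\big)D^2\le D^2$. ∎

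### B.4 Proof of Descent

*Proof of Theorem B.1.* By Assumption 2, $G\le\sqrt{8L\Delta}+LR_0\le3\sqrt{L\Delta}$. By (B.2) and $\varepsilon\le L\Delta$,

$$LD\lesssim c\sqrt\varepsilon,\qquad2D\le R_0,\qquad hQ\ell\le c\sqrt{\Delta/L}.$$

*Noise terms.* Let $p_t=\nabla f(\bar w_t)$ and $X_t=-h\langle P_rp_t,\bar\zeta_t\rangle\mathbf 1\{\bar w_t\in\Omega\}$. These are martingale differences with

$$|X_t|\le2hGQ\le\frac\Delta\ell,\qquad\mathbb E_t[X_t^2]\le\frac{h^2\sigma^2}M\|p_t\|_{P_r}^2\le\frac\Delta\ell\cdot\frac h4\|p_t\|_{P_r}^2.$$

By Lemma A.1(1) and (2), except with probability $2e^{-\ell}\le\delta/4$, we have for all $n\le T$

$$\sum_{t<n}X_t\le\frac h4\sum_{t<n}\|p_t\|_{P_r}^2+\Delta,\qquad Lh^2\sum_{t<n}\|\bar\zeta_t\|^2\le Lh^2\Big(\frac{2T\sigma^2}M+4Q^2\ell\Big)\lesssim c\Delta.\tag{B.7}$$

*Induction.* Assume $\mathcal E'$ and (B.7). We claim that, for $0\le n\le T$,

$$f(\bar w_n)-f_*+\frac h4\sum_{t<n}\|p_t\|_{P_r}^2\le3\Delta.\tag{B.8}$$

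This holds for $n=0$. Suppose it holds at every index $t<n$. For these $t$ we have $\mathbf B_{2D}(\bar w_t)\subset\Omega$, and by Lemma B.3 this ball contains every $x_t^m$. It also contains $\bar w_{t+1}$ and $\bar z_t$, by (B.4) and because $\bar x$ moves by at most $hQ$ in a step. Averaging (B.5) gives

$$\bar w_{t+1}=\bar w_t-hP_r(p_t+\chi_t+\bar\zeta_t),\qquad\chi_t:=\mathbb E_m\big[\nabla f(x_t^m)-p_t+e_t^m\big].$$

By (B.6) and (B.2),

$$h\sum_{t<n}\|\chi_t\|^2\lesssim hT\big(L^2D^2+(b+\theta\Gamma)^2\big)\lesssim c^2\Delta.$$

Smoothness on the ball gives

$$
\begin{aligned}
f(\bar w_{t+1})-f(\bar w_t)&\le-h\langle p_t,P_r(p_t+\chi_t)\rangle+Lh^2\|p_t+\chi_t\|_{P_r}^2+X_t+Lh^2\|\bar\zeta_t\|^2\\
&\le-\frac h2\|p_t\|_{P_r}^2+\frac h2\|\chi_t\|^2+X_t+Lh^2\|\bar\zeta_t\|^2.
\end{aligned}
$$

The second line uses $hL\le1/2$ and the identity $2\langle p,P(p+\chi)\rangle=\|p\|_P^2+\|p+\chi\|_P^2-\|\chi\|_P^2$. Summing over $t<n$ and using (B.7) bounds the left side of (B.8) by $2\Delta+O(c\Delta)\le3\Delta$. This completes the induction. It also shows that every query lies in $\Omega$, as required in Section B.2.

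*First bound in (4.5).* At $n=T$, (B.8) gives $\frac1T\sum_{t<T}\|p_t\|_{P_r}^2\le12\Delta/(hT)=\varepsilon/4$. Every $y\in\mathbf B_{2D}(\bar w_t)$ satisfies

$$\lambda\|\nabla f(y)\|_{H_r^{-1}}^2\le2\|p_t\|_{P_r}^2+8L^2D^2\le2\|p_t\|_{P_r}^2+\varepsilon/2.$$

Take $y=\bar z_t$, or $y=x_t^m$, and average over $t$.

*Second bound in (4.5).* We have $v_r=\sum_{t<rK}(1-\beta_2)\beta_2^{rK-1-t}\,\mathbb E_m[(g_t^m)^2]$. Apply Lemma A.1(2) to each coordinate and round, with $l=\ell+\log d$. Except with probability $Re^{-\ell}\le\delta/8$, we get $v_r\preceq2(G_\infty^2+\sigma_\infty^2)+\theta\lambda^2$ for all $r<R$. Since $\theta\le1$, this gives $\|H_r\|\le\sqrt2(\lambda+G_\infty+\sigma_\infty)$, and the second bound follows from the first.

The failure probabilities total at most $5\delta/8+\delta/4+\delta/8=\delta$. ∎

### B.5 Further Discussion

Nothing in this section is used in the proofs.

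**The explicit condition on $\beta_2$ in [CG].** Besides $1-\beta_2=\tilde O(K^{-3/2}R^{-1/2})$, their complete statement inherits explicit restrictions from their Theorem D.1. Their $\eta$ and $\rho$ have the same order as ours, and one of those restrictions implies $\theta\lesssim hL$. When $\hat\sigma=O(\sigma)$, this alone implies (4.4). Indeed, the last two terms of (4.2) give $hL(\sigma\sqrt K+Q_\varepsilon)\lesssim C^{-3/2}\sqrt\varepsilon$, and so by (B.3)

$$\theta(G+\hat\sigma)\lesssim hLQ_\varepsilon\lesssim C^{-3/2}\min\{\sqrt\varepsilon,\ \sigma/\sqrt K\}.$$

**Condition (4.3) cannot be deleted.** Take $M=R=\lambda=1$, $\beta_1=0$, $K=T\ge3$ and $d=T^4$. Let $f(x)=\|x\|^2/2$, and let $x_0$ be the first basis vector. Let $\nabla F(x;\xi)=x+\xi(1,\dots,1)$, where $\xi=\pm1$ with probability $\delta=d^{-\alpha}/2$ each and $\xi=0$ otherwise. Then $\sigma=\hat\sigma=T^{-2}$ and $\ell=O(\log T)$, so the right side of (4.2) tends to zero as $T$ grows. There are two cases.

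- If $\eta\min\{\rho,1\}\le1/(2T)$, then $\|x_t\|\ge1/2$ for all $t$ whenever every sample is zero.
- Otherwise, a nonzero first sample gives $\|x_1\|^2\ge(d-1)/(8T^2)\ge T/4$.

So for every $\eta$, $\rho$ and $\beta_2$, the first average in (4.5) is at least $1/4$ with probability greater than $\delta$.

**Logarithmic factors.** Theorem D.3 of [CG] displays $\ell^{1/4}\sqrt{L\Delta\sigma^2/(MT)}$ in place of our third and fourth terms. Our two terms are no larger, up to a constant, when their term is at most $L\Delta/\sqrt\ell$. The fourth term comes from the constraint $h\sigma^2\ell/M\lesssim\Delta$. Their Lemma D.11 imposes the same constraint, although their final display omits it.

**The Moreau envelope.** Descending on $f$ itself is standard for nonadaptive clipped methods; see Armacki et al. (2026) for a distributed example. The appendix of [CG] works with a Moreau envelope and its sublevel sets, and also bounds the envelope's gradient for other smoothing parameters. We prove the bound on $\nabla f$ under the sublevel-set hypothesis of their Theorem 3, and do not treat that separate measure of stationarity.

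## C Proof of Local SGDM

*Proof of Theorem 1.* Here $P_r=I$, $\theta=\tau=0$, $h=\eta$, $e_t^m=b_t^m$ and $\bar w_t=\bar z_t$.

*Parameters.* Let $q=1-h\mu/2>0$ and $\omega_t=q^{-t}$, with $h$ chosen so that

$$W:=h\sum_{t=1}^T\omega_t=\frac{2D_0^2}\varepsilon.$$

Telescoping gives $\omega_T=1+\mu W/2=1+\mu D_0^2/\varepsilon$. Hence $h\le2N/T$. Put $D_*=D_0/\sqrt{\omega_T}$. Since $\mu\le L$ and $\varepsilon\le LD_0^2$, we have $\sqrt{\varepsilon/(2L)}\le D_*\le D_\mu$.

Take $Q=\max\{C_0Q'_\varepsilon,Q_K\}$. As in Section B.1, for large $C_0$ and then large $C$, we obtain (B.1) and

$$b\le\frac{c\varepsilon}{D_*},\qquad\frac{h\sigma^2\ell}M\le c\varepsilon,\qquad hS\le c\sqrt{\frac\varepsilon{2L}}\le cD_*.$$

From now on, implied constants depend only on $\kappa$. We have $q\ge1/2$, $LD^2\lesssim c^2\varepsilon$ and $2D\le(\sqrt3-\sqrt2)D_0$. Also $hb^2\le hSb\le c^2\varepsilon$ and $hQ\ell\sqrt{\omega_T}\le cD_0$.

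*Noise terms.* Let $Y_t=\|\bar w_t-x_*\|^2$ and

$$X_t=-2h\omega_{t+1}\langle\bar w_t-x_*,\bar\zeta_t\rangle\,\mathbf 1\{\omega_tY_t\le2D_0^2\}.$$

Then $|X_t|\le8hQD_0\sqrt{\omega_T}\le8cD_0^2/\ell$, and $\sum_{t<T}\mathbb E_t[X_t^2]\le16hWD_0^2\sigma^2/M\le32cD_0^4/\ell$. By Lemma A.1(3) and (2), except with probability $\delta/4$, we have for all $n\le T$

$$\sum_{t<n}X_t\lesssim\sqrt c\,D_0^2,\qquad h^2\sum_{t<n}\omega_{t+1}\|\bar\zeta_t\|^2\le\frac{2hW\sigma^2}M+4h^2\omega_TQ^2\ell\lesssim cD_0^2.\tag{C.1}$$

*Induction.* Assume $\mathcal E'$ and (C.1), which together have probability at least $1-\delta$. We claim that, for $0\le n\le T$,

$$\omega_nY_n+h\sum_{t<n}\omega_{t+1}\big(f(\bar w_t)-f_*\big)\le2D_0^2.\tag{C.2}$$

This holds for $n=0$. If it holds at every $t<n$, then $\mathbf B_{2D}(\bar w_t)\subset\Omega$ for these $t$, and Lemma B.3 gives $\|x_t^m-\bar w_t\|\le2D$. Smoothness and strong convexity at $x_t^m$ give

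$$
\begin{aligned}
\langle\bar w_t-x_*,\nabla f(x_t^m)\rangle&\ge f(\bar w_t)-f_*+\frac\mu2\|x_t^m-x_*\|^2-\frac L2\|x_t^m-\bar w_t\|^2\\
&\ge f(\bar w_t)-f_*+\frac\mu4Y_t-4LD^2.
\end{aligned}
$$

Assumption 2 gives $\|\mathbb E_m\nabla f(x_t^m)\|^2\le4L(f(\bar w_t)-f_*)+8L^2D^2$. Average (B.5), expand $Y_{t+1}$, and use $12hL\le1$:

$$Y_{t+1}\le qY_t-h\big(f(\bar w_t)-f_*\big)+\frac{X_t}{\omega_{t+1}}+3h^2\|\bar\zeta_t\|^2+h\big(10LD^2+3hb^2\big)+2hb\sqrt{Y_t}.$$

Multiply by $\omega_{t+1}$ and sum over $t<n$. The two noise terms are bounded by (C.1). The next term contributes $O(c^2\varepsilon W)=O(c^2D_0^2)$. For the last, use $\omega_{t+1}Y_t\le4D_0^2$ and $\sum_{j<T}q^{j/2}\le2\sum_{j<T}q^j$. It contributes at most

$$4bD_0\,h\sum_{t=1}^T\sqrt{\omega_t}\le8bD_*W\le16cD_0^2.$$

So the left side of (C.2) is at most $\big(1+O(\sqrt c)\big)D_0^2\le2D_0^2$. This completes the induction and shows that every query lies in $\Omega$.

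Finally, let $\hat x=\frac hW\sum_{t<T}\omega_{t+1}\bar z_t$. By convexity and (C.2), $f(\hat x)-f_*\le2D_0^2/W=\varepsilon$. ∎
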